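# Learning Terminating Hereditary Elementary Formal Systems with One Counterexample per Clause

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakamoto, Hirata and Arimura showed that the class THEFS$(*,k,*,r)$ of terminating hereditary elementary formal systems is polynomial-time exact learnable with equivalence, entailment membership and dependency queries. Here $k$ bounds the variable occurrences in a head and $r$ bounds the arity, while the number of clauses and the lengths of their bodies are unrestricted. We give a short, self-contained proof of this theorem. Our learner never merges or revises clauses. It uses a single deletion loop to obtain, from each counterexample, a clause that subsumes one more clause of the target. For a target with $m$ clauses, it makes at most $m+1$ equivalence queries and stays within the original bound on membership queries. It makes no dependency queries, which also answers a question of those authors.

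## 1 Introduction

An *elementary formal system* (EFS) is a logic program whose terms are strings of constants and variables. EFSs go back to Smullyan [15], and Arikawa, Shinohara and Yamamoto [4] developed them into a framework for language learning. Miyano, Shinohara and Shinohara [12] studied the efficient learning of *hereditary* EFSs, in which each argument in a body is a substring of an argument in the head.

Sakamoto, Hirata and Arimura [14] examined hereditary EFSs in Angluin's query model [1]. Besides results on bounded bodies and on hardness, they proved that the class THEFS$(*,k,*,r)$, which allows bodies of any length, is learnable in polynomial time [14, Theorem 42]. This central theorem is the subject of the present paper.

Their proof follows a scheme introduced for propositional Horn formulas [2,8] and extended to acyclic first-order programs by Arimura [5] and by Reddy and Tadepalli [13]: a target clause is approached gradually, by merging counterexamples. Khardon [10] and Arias and Khardon [3] dispense with acyclicity. Their algorithms also merge examples, and they do not treat strings under concatenation. We know of no proof of the theorem other than that of [14]. It uses a subsumption theorem for proof-DAGs, a rewinding procedure for prime counterexamples, maximal common subsumers, a conservativeness invariant, and a bound on subsumption chains.

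We show that merging is unnecessary, so that all five of these ingredients can be dropped. Apart from elementary facts on derivations and counting, the proof consists of two lemmas. Lemma 6 says that a deletion loop recovers a subset of the body of an instance of a target clause. Lemma 7 deduces that every counterexample settles a new target clause. The bounds are compared in Fig. 1. Whether dependency queries can be avoided was left open in [14, Fig. 1(b) and Section 5].

**Fig. 1.** Queries used for THEFS$(*,k,*,r)$ with $k,r$ fixed. There are $p$ predicate symbols and $m$ target clauses, and counterexamples have size at most $n$.

| | Equivalence | Entailment membership | Dependency |
|---|---|---|---|
| [14, Theorem 42] | $O(pmn^{2r+1})$ | $O(p^2m^2n^{4k+4r+1}k^k)$ | $O(p^2mn^{4k+4r+1}k^k)$ |
| Theorem 8 | $m+1$ | $O(p^2m^2n^{4k+4r}k^k)$ | $0$ |

Several ideas are borrowed. Saturating a counterexample and looking at a lowest missing atom come from [5,14], although here that atom is singled out only in the analysis. Enumerating the generalizations of a head and lifting a body along them is also done in [14]. Spending one counterexample per clause is the plan of Angluin's learner for monotone DNF [1].

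The deletion loop comes from the theory of convex geometries [7]. It is essentially the procedure of Defrain, Ohana and Vilmin [6, Proposition 2.4] for finding a *critical generator*. This notion is due to Korte and Lovász [11], and its role in acyclic Horn theories is known from Wild [16] and Hammer and Kogan [9]. Our contribution is to lift this loop to hereditary clauses and use it in place of merging. No result of the cited papers is assumed below.

## 2 Preliminaries

This section fixes the setting, which is that of [14], and records the elementary facts we need. The integers $k,r\ge0$ are constants throughout.

### 2.1 Hereditary elementary formal systems

Let $\Sigma$ be a nonempty finite alphabet, $X$ a countably infinite set of variables, and $\Pi$ a set of $p$ predicate symbols of arity at most $r$. A *pattern* is a string in $(\Sigma\cup X)^+$. An *atom* $A=q(\pi_1,\dots,\pi_s)$ consists of an $s$-ary symbol $q\in\Pi$ and $s$ patterns. Its *size* $\|A\|$ is the total length of these patterns, and $o(A)$ is the number of variable occurrences in them.

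A *clause* $C=(A\leftarrow S)$ has an atom $hd(C)=A$ as its head and a finite set of atoms $bd(C)=S$ as its body. Its size is the total size of its atoms. An *EFS* is a finite set of clauses. We write $\#S$ for the cardinality of $S$, and $S-G$ for $S\setminus\{G\}$.

A *substitution* replaces variables by patterns, so it never erases a variable. The image of an atom or a clause under a substitution is an *instance* of it, and is *ground* if it has no variables. An atom *subsumes* its instances. A clause $C$ *subsumes* $D$ if $hd(C)\theta=hd(D)$ and $bd(C)\theta\subseteq bd(D)$ for some substitution $\theta$.

**Definition 1** Let $Atom(A)$ be the set of atoms each of whose arguments is a substring of some argument of $A$. A clause $C$ is *hereditary* if $bd(C)\subseteq Atom(hd(C))$.

Every variable of a hereditary clause occurs in its head, and every instance of a hereditary clause is hereditary. Also, $B\in Atom(A)$ implies $Atom(B)\subseteq Atom(A)$.

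**Definition 2** The *dependency relation* $>_H$ of an EFS $H$ is the least transitive relation such that $hd(D)>_H G$ whenever $D$ is a ground instance of a clause of $H$ and $G\in bd(D)$. We call $H$ *terminating* if $>_H$ has no infinite descending chain.

The class THEFS$(*,k,*,r)$ consists of the terminating EFSs all of whose clauses $C$ are hereditary and satisfy $o(hd(C))\le k$. For a transitive relation $>$, the subclass in which $>_H$ is contained in $>$ is denoted by THEFS$(>,*,k,*,r)$.

Let $Gen(A)$ be the set of pairs $(B,\theta)$ such that $o(B)\le k$ and $B\theta=A$, where $\theta$ acts on the variables of $B$. Pairs that differ only by a renaming of these variables are identified.

Suppose that $\|A\|\le n$, where $n\ge1$. The arguments of $A$ have at most $n^2$ nonempty substrings, counted by position. This gives three bounds.

- **(N1)** $Atom(A)$ has at most $pn^{2r}$ members, each of size at most $rn$.
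- **(N2)** A hereditary clause $C$ with $o(hd(C))\le k$ has at most $n^{2k}$ instances with head in $Atom(A)$, since each variable must be replaced by one of these substrings.
- **(N3)** $\#Gen(A)=O(n^{2k}k^k)$, since a pair is specified by at most $k$ disjoint intervals in the arguments of $A$, each labeled with one of $k$ variables.

In each case the objects can be listed in polynomial time by trying these choices.

### 2.2 Entailment and closure

An interpretation consists of a semigroup, which interprets concatenation, an element for each constant, and a relation for each predicate symbol. Clauses are universally quantified. We write $H\models C$ if $C$ holds in every model of $H$.

**Definition 3** A set of atoms is *$H$-closed* if, for every instance $D$ of a clause of $H$, it contains $hd(D)$ whenever it includes $bd(D)$. The least $H$-closed superset of $S$ is denoted by $cl_H(S)$.

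Thus $A\in cl_H(S)$ iff $A$ is the root of a *derivation from $S$*. This is a finite tree of atoms in which each node either is a leaf belonging to $S$, or forms with its children (possibly none) an instance of a clause of $H$. The atoms of $S$ may contain variables, but they are used as they stand. The operator $cl_H$ is monotone and idempotent. Applying a substitution to a derivation shows that
$$cl_H(S)\theta\subseteq cl_H(S\theta). \tag{1}$$

The next lemma is the usual least-model construction (*cf.* [4]).

**Lemma 4** $H\models(A\leftarrow S)$ iff $A\in cl_H(S)$.

**PROOF.** Take a model of $H$ and an assignment that makes $S$ true. The true atoms form an $H$-closed superset of $S$, which proves the if direction.

For the converse, take the semigroup $(\Sigma\cup X)^+$, interpret each constant by itself, and let exactly the atoms of $cl_H(S)$ hold. Assignments are now substitutions, so this is a model of $H$. The identity assignment makes $S$ true, and it makes $A$ true only if $A\in cl_H(S)$. □

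### 2.3 Learning model

The learner knows $\Sigma,\Pi,k,r$ and has two kinds of queries about an unknown target $H_*$.

- The *entailment membership query* EntMQ$(C)$ tells whether $H_*\models C$.
- The *entailment equivalence query* EntEQ$(H)$ takes a hypothesis $H$ in the class being learned. It returns "yes" if $H$ and $H_*$ entail the same clauses. Otherwise it returns a *counterexample*, an arbitrary clause entailed by exactly one of them.

A class is *polynomial-time exact learnable* if some learner always halts with a hypothesis equivalent to the target, and its running time up to any moment is polynomial in the sizes of the target and of the largest counterexample so far. The model of [14] also permits *dependency queries*, which ask whether $A>_{H_*}B$. We shall not use them.

## 3 Learning terminating hereditary EFSs

Fix a target $H_*\in$ THEFS$(*,k,*,r)$ with $m$ clauses. We write $cl$ for $cl_{H_*}$, and call an instance of a clause of $H_*$ a *target instance*. By Lemma 4, one EntMQ decides whether $A\in cl(S)$. Every test involving $cl$ in Fig. 2 is made in this way.

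```
Procedure LEARN_BY_PEEL
1  H := ∅;
2  while EntEQ(H) returns a counterexample E do
3      U := Atom(hd(E));  W := U ∩ cl_H(bd(E));
4      for each A ∈ U \ W such that A ∈ cl(W) do
5          for each (B, θ) ∈ Gen(A) do
6              S := { G ∈ Atom(B) | Gθ ∈ W };
7              if B ∈ cl(S) then H := H ∪ { Peel(B, S) };
8  return H;

Procedure Peel(B, S)
1  Z := S;
2  while some G ∈ Z has G ∉ cl(Z − G) and B ∈ cl(Z − G) do Z := Z − G;
3  return the clause  B ← { G ∈ Z | G ∉ cl(Z − G) };
```

**Fig. 2.** A learning algorithm for THEFS$(*,k,*,r)$ with EntEQs and EntMQs.

For the analysis, we extend the dependency relation to atoms with variables. Let $\prec$ be the least transitive relation such that $G\prec hd(D)$ whenever $D$ is a target instance and $G\in bd(D)$. We read $G\prec A$ as "$G$ is below $A$."

This relation is preserved by substitutions. Replacing every variable by one fixed letter turns a $\prec$-chain into a ground one. Hence $\prec$ has no infinite descending chain, and $G\prec A$ implies $A>_{H_*}G$ for ground atoms. Finally, by heredity,
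$$G\prec A \implies G\in Atom(A). \tag{2}$$

**Lemma 5** Let $A\in cl(S)\setminus S$. Then:

(a) some target instance $A\leftarrow T$ has $T\subseteq cl(S)$;

(b) $A\in cl(\{G\in S\mid G\prec A\})$.

**PROOF.** In a derivation of $A$ from $S$, the root and its children form a target instance, and every node other than the root is below $A$. □

### 3.1 The Peel procedure

Peel deletes an atom only if the remaining atoms derive the head but do *not* derive the deleted atom. To see the purpose of the latter condition, take $H_*=\{P\leftarrow Q,\ Q\leftarrow R\}$ and start from $P\leftarrow Q,R$. Deleting $Q$ would leave $P\leftarrow R$, which is entailed but subsumes no target clause. Peel must delete $R$ instead, and it returns $P\leftarrow Q$.

**Lemma 6** Let $S$ be finite and $B\in cl(S)\setminus S$, and let $B\leftarrow K$ be the output of Peel$(B,S)$.

(a) $B\in cl(K)$, and every atom of $K$ is below $B$.

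(b) If $S$ contains every atom of $cl(S)$ below $B$, then some target instance $B\leftarrow T$ satisfies $K\subseteq T\subseteq S$.

**PROOF.** Consider the final value of $Z$. The loop preserves $B\in cl(Z)\setminus Z$. Since the loop has stopped, each $G\in K$ satisfies $B\notin cl(Z-G)$. Therefore
$$T\subseteq Z \text{ and } B\in cl(T) \implies K\subseteq T. \tag{3}$$

(a) By Lemma 5(b), we may take $T=\{G\in Z\mid G\prec B\}$ in (3). So every atom of $K$ is below $B$. An atom $G\in Z\setminus K$ lies in $cl(Z-G)$, and hence, by Lemma 5(b), in the closure of the atoms of $Z$ below it. Induction along $\prec$ gives $Z\subseteq cl(K)$, and thus $B\in cl(K)$.

(b) Lemma 5(a) gives a target instance $B\leftarrow T$ with $T\subseteq cl(Z)\subseteq cl(S)$. The atoms of $T$ are below $B$, so $T\subseteq S$ by assumption. No deleted atom lies in $cl(Z)$, because at its deletion it was outside the closure of a superset of $Z$. Hence $T\subseteq Z$, and (3) gives $K\subseteq T$. □

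### 3.2 Correctness and complexity

Every call of Peel at line 7 has $B\in cl(S)$, and it has $B\notin S$ because $B\theta=A\notin W$. So Lemma 6(a) applies to every clause $B\leftarrow K$ added to $H$. Moreover, $K\subseteq Atom(B)$ and $o(B)\le k$. Thus, at all times,
$$H_*\models H,\qquad {>_H}\subseteq{>_{H_*}},\qquad H\in\text{THEFS}(*,k,*,r). \tag{4}$$

A *round* is one execution of lines 3–7. A target clause is *covered* if some clause of $H$ subsumes it. Since $H$ only grows, a covered clause stays covered.

**Lemma 7** Every round covers a target clause that was not covered before.

**PROOF.** Let $H$ be the hypothesis at the start of the round. By (4), $E$ is entailed by $H_*$ and not by $H$. So $hd(E)$ lies in $cl(bd(E))$ but not in $cl_H(bd(E))$. By Lemma 5(b) and (2),
$$hd(E)\in cl(bd(E)\cap U)\subseteq cl(W).$$
Thus $hd(E)$ is among the atoms selected at line 4. Let $A$ be $\prec$-minimal among these atoms. By (2), every atom below $A$ is in $U$, so
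$$G\in cl(W)\text{ and }G\prec A\implies G\in W. \tag{5}$$

Call a target clause *active* if it has an instance with head $A$ and body included in $W$. An active clause exists by Lemma 5(a) and (5). No active clause is covered yet, since otherwise $A\in U\cap cl_H(W)=W$. It therefore suffices to cover an active clause.

Among the finitely many active clauses, choose $C$ whose head $B$ is maximally general. That is, if the head of an active clause subsumes $B$, then $B$ subsumes that head. Let $\theta$ satisfy $B\theta=A$ and $bd(C)\theta\subseteq W$. After renaming the variables of $C$, we may assume that $(B,\theta)$ is examined at line 5. The corresponding set $S$ includes $bd(C)$, so Peel$(B,S)$ is called. Let $B\leftarrow K$ be its output.

We check the assumption of Lemma 6(b). Let $G\in cl(S)$ and $G\prec B$. Then $G\theta\prec A$, and $G\theta\in cl(W)$ by (1), so $G\theta\in W$ by (5). Also $G\in Atom(B)$ by (2). Hence $G\in S$.

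Lemma 6(b) now gives a clause $C'\in H_*$ and a substitution $\sigma$ such that
$$hd(C')\sigma=B,\qquad K\subseteq bd(C')\sigma\subseteq S.$$
Applying $\theta$ shows that $C'$ is active. By the choice of $B$, there is a substitution $\tau$ with $B\tau=hd(C')$. Then $hd(C')\sigma\tau=hd(C')$. Since substitutions do not erase, $\sigma\tau$ fixes each variable of $hd(C')$, and hence each variable of $C'$. Consequently $K\tau\subseteq bd(C')$, and $B\leftarrow K$ subsumes the active clause $C'$. □

**Theorem 8** For all fixed $k,r\ge0$, the class THEFS$(*,k,*,r)$ and each of its subclasses THEFS$(>,*,k,*,r)$ are polynomial-time exact learnable with at most $m+1$ EntEQs, $O(p^2m^2n^{4k+4r}k^k)$ EntMQs, and no dependency queries. Here $p=\#\Pi$, $m$ is the number of target clauses, and $n\ge1$ bounds the sizes of the counterexamples received so far.

**PROOF.** By (4), every hypothesis belongs to the class being learned. By Lemma 7, there are at most $m$ rounds. So the algorithm receives "yes" after at most $m+1$ EntEQs, and its output is equivalent to $H_*$.

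In one round, line 4 makes at most $pn^{2r}$ EntMQs by (N1). Each atom selected there is the head of a target instance by Lemma 5(a), so at most $mn^{2k}$ atoms are selected by (N2). Each has size $O(n)$. By (N3), line 7 is therefore executed $O(mn^{4k}k^k)$ times.

At each execution $\|B\|\le\|A\|$, so $\#S=O(pn^{2r})$. Peel evaluates its loop condition at most $\#S+1$ times, with at most $2\,\#S$ queries each time, and the last evaluation also determines $K$. Thus line 7 costs $O(p^2n^{4r})$ EntMQs. Over all rounds, the number of EntMQs is
$$m\cdot O(mn^{4k}k^k)\cdot O(p^2n^{4r})=O(p^2m^2n^{4k+4r}k^k).$$

The same count shows that $H$ has $O(m^2n^{4k}k^k)$ clauses, each of polynomial size. It remains to compute $W$. By heredity, a derivation by $H$ of an atom of $U$ lies wholly in $U$. So we start from $bd(E)\cap U$ and apply the instances of clauses of $H$ with head in $U$ until no new atom appears. By (N1) and (N2), there are at most $pn^{2r}$ additions and at most $n^{2k}\,\#H$ such instances. Hence the running time up to any moment is polynomial in $p$, $m$ and $n$. □

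For a distinguished unary predicate $q_0$, let $L(H,q_0)=\{w\in\Sigma^+\mid H\models q_0(w)\}$. The ordinary *equivalence query* (EQ) compares $L(H,q_0)$ with $L(H_*,q_0)$ and, if they differ, returns a string in their symmetric difference. The following statement contains Corollaries 43 and 44 of [14].

**Corollary 9** The languages of the classes in Theorem 8 are polynomial-time exact learnable with EQs and EntMQs, within the same bounds. The learner need not know the relation $>$.

**PROOF.** By (4), a counterexample $w$ lies in $L(H_*,q_0)\setminus L(H,q_0)$. Run the round with $E=(q_0(w)\leftarrow)$. This clause is entailed by $H_*$ and not by $H$, so the proofs of Lemma 7 and Theorem 8 apply unchanged. □

## 4 Conclusion

We have proved the learnability of THEFS$(*,k,*,r)$ by counting covered target clauses. Termination is used only in the analysis, which is why the learner needs no information about the dependency relation. The bound of $m+1$ equivalence queries is consistent with the lower bound of [14, Theorem 45], which counts equivalence and membership queries together.

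Our hypotheses may contain polynomially many redundant clauses. The class and the theorem allow this, although the algorithm of [14] is designed to keep at most $m$ clauses. Our argument does not extend as it stands to nonterminating hereditary EFSs, since Lemma 6(a) can fail when two atoms derive each other.
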